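\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,latexsym,times}

\title{Tight Integrality Gaps for $(1,2)$-ATSP:\\ Half-Integral and Triangle-Free Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.~}}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newcommand{\df}[1]{{\bf\em #1}}

\begin{document}
\maketitle

\begin{abstract}
We study the subtour relaxation of the asymmetric TSP with lengths one and two. We give an instance on nine vertices whose integrality gap is $11/9$, which exceeds the previous lower bound of $6/5$. Its fractional solution is the only half-integral exception: every other half-integral solution can be rounded in polynomial time within the factor $6/5$. Thus the gap of half-integral solutions is exactly $11/9$, and exactly $6/5$ on ten or more vertices. For the maximum asymmetric TSP with weights zero and one the corresponding half-integral ratios are $7/9$ and $4/5$. Without half-integrality, we show that the gap is exactly $6/5$ when the edges of length one contain no directed triangle. In general it lies between $11/9$ and $5/4$, and its exact value remains open.
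\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a complete loopless directed graph on $n\geq 3$ vertices, in which each edge $e$ has a weight $w(e)\in\{0,1\}$ and a length $\ell(e)=2-w(e)$. Max $(0,1)$-ATSP asks for a tour of maximum weight and Min $(1,2)$-ATSP for a tour of minimum length. The two problems have the same optimal tours and the same standard relaxation. A \df{subtour solution} is a vector $x\in\mathbb{R}_{\geq0}^E$ such that
\[
x(\delta^+(v))=x(\delta^-(v))=1 \quad (v\in V),\qquad x(E[S])\leq |S|-1\quad (\emptyset\neq S\subsetneq V).
\]
It is \df{half-integral} if all its entries lie in $\{0,\frac12,1\}$. We write $w(x)=\sum_e w(e)x_e$ and $\ell(x)=2n-w(x)$. The \df{integrality gap} of Min $(1,2)$-ATSP is the supremum of the length of a shortest tour divided by $\ell(x)$, taken over all instances and subtour solutions $x$.

Vishwanathan \cite{Vish} approximated Min $(1,2)$-ATSP within $17/12$, and Bl\"aser and Siebert \cite{BS} within $4/3$. Bl\"aser \cite{B} used linear programming to reach $5/4$, together with $3/4$ for Max $(0,1)$-ATSP. Paluch \cite{P} obtained the same two ratios combinatorially, from a matching and a cycle cover with half-edges. Karpinski and Schmied \cite{KS} proved that a ratio below $207/206$ is NP-hard to achieve.

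How close the relaxation comes to the optimum has been less well understood. Mnich and M\"omke \cite{MM} proved that the gap is at least $6/5$, by means of a half-integral solution. For the relaxation strengthened by one cutting plane they gave the upper bounds $3/2$ in general and $4/3$ in the half-integral case. The symmetric problem is treated in \cite{MM,QSWZ}, and small instances with general asymmetric metrics in \cite{SBG}.

\medskip\noindent{\bf Our approach and results.}
The algorithm of \cite{P} builds a multigraph of degree three and extracts paths containing half of its weight. We work with multigraphs of indegree and outdegree at most two and extract paths containing two fifths of the edges. This turns out to be possible except for some graphs on three or four vertices and one graph on nine. The latter is denoted by $R$. It has vertices $u_i,v_i,w_i$ for $i\in\mathbb{Z}_3$, and for each $i$ it has the edges of the two cycles
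\[
u_i\to v_i\to u_i \qquad\mbox{and}\qquad w_i\to u_i\to w_{i+1}\to v_i\to w_i .
\]
The proof analyzes a minimal counterexample, in the spirit of the argument of Heckman and Thomas \cite{HT} for independent sets in triangle-free subcubic graphs.

A half-integral solution, when doubled, is already a multigraph of this kind. An arbitrary solution has to be rounded first. Rounding to a $2$-regular multigraph goes back to Kaplan, Lewenstein, Shafrir and Sviridenko \cite{KLSS}. To keep small sets from becoming components, we let the edges entering and leaving such a set be chosen independently of each other. This is a form of the half-edge relaxation of \cite{PEZ,P}.

All graphs below are directed and loopless, and may contain $2$-cycles. Parallel edges are allowed only in multigraphs. Connectivity is weak connectivity, a \df{triangle} is a directed cycle of length three, and \df{$2$-regular} means that every indegree and outdegree equals two. Our results are the following.

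\begin{theorem}\label{thm:graph}
Let $H$ be a connected graph with $m$ edges, whose indegrees and outdegrees are at most two. Then $H$ contains vertex-disjoint directed paths with at least $\frac25m$ edges in total, unless $H$ is $R$ or is $2$-regular on three or four vertices. The paths can be found in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:half}
Given a half-integral subtour solution $x$, one can find in polynomial time a tour $T$ with $w(T)\geq\frac45w(x)$ and $\ell(T)\leq\frac65\ell(x)$, with one exception. The exception is that $n=9$ and $x$ equals $\frac12$ on a copy of $R$ whose edges all have weight one. In that case the factors $\frac79$ and $\frac{11}9$ are achieved. None of the four factors can be improved.
\end{theorem}

\begin{theorem}\label{thm:gen}
Let $x$ be any subtour solution, and let $\tau$ be the maximum number of vertex-disjoint triangles formed by edges $e$ with $\ell(e)=1$ and $x_e>0$. One can find in polynomial time a tour $T$ with
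\[
\ell(T)\leq \tfrac65\,\ell(x)+\tfrac15\min\{\tau,\,n/4\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
The integrality gap of Min $(1,2)$-ATSP is
\begin{itemize}
\item[(i)] exactly $11/9$ for half-integral solutions, and exactly $6/5$ for half-integral solutions with $n\geq10$;
\item[(ii)] exactly $6/5$ for instances whose edges of length one contain no triangle;
\item[(iii)] at least $11/9$ and at most $5/4$ in general.
\end{itemize}
\end{corollary}

We do not determine the gap in case (iii). The upper bound there equals the ratio of Bl\"aser's algorithm, so it gives no better approximation for general instances.

\section{Lower bounds}

Let $H$ be a $2$-regular graph in which every cut contains at least four edges, counting both directions. Each cut has equally many edges in the two directions, so putting $\frac12$ on the edges of $H$ defines a subtour solution $x$. We give weight one to the edges of $H$ and weight zero to all others. Then $w(x)=\ell(x)=n$.

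\begin{fact}\label{fact:R}
Every cut of $R$ contains at least four edges. A tour on the vertices of $R$, or a collection of vertex-disjoint paths, contains at most seven edges of $R$.
\end{fact}
\begin{proof}
A cut that separates $u_i$ from $v_i$ contains at least two edges of each of the two cycles with index $i$. Any other cut survives the identification of $u_i$ with $v_i$ for all $i$. The identification leaves a ring of six vertices with two edges between consecutive ones, so such a cut has at least four edges as well.

Suppose the tour, or the collection of paths, uses $a_i$ edges of the $i$-th $2$-cycle and $b_i$ edges of the $i$-th $4$-cycle. Then $a_i\leq1$ and $b_i\leq3$. An edge of the $2$-cycle shares its tail or head with two edges of the $4$-cycle and forms a triangle with the other two. Hence $a_i=1$ implies $b_i\leq1$, and so $2a_i+b_i\leq3$ always holds. Every edge of the $4$-cycles meets some $w_j$, which gives $\sum b_i\leq6$. Therefore $2\sum(a_i+b_i)\leq15$.
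\end{proof}

In the instance given by $R$, every tour thus has weight at most $7$ and length at least $11$, while $w(x)=\ell(x)=9$.

Infinitely many instances with gap $6/5$ are known from \cite{MM}. We need a family without triangles. For $k\geq2$ let $R_k$ have vertices $b_i,d_i$ for $i\in\mathbb{Z}_{2k}$ and $k$ further vertices $a_i=a_{i+k}$. For each $i\in\mathbb{Z}_{2k}$ it has the five edges
\begin{equation}\label{eq:five}
(a_i,b_i),\quad (b_i,a_i),\quad (b_i,d_{i+1}),\quad (d_i,d_{i+1}),\quad (d_i,b_i).
\end{equation}

\begin{fact}\label{fact:Rk}
The graph $R_k$ is $2$-regular and has $5k$ vertices and no triangle. Each of its cuts contains at least four edges. A tour contains at most $4k$ of its edges.
\end{fact}
\begin{proof}
The two neighbors of $a_i$ are not adjacent, and a cycle avoiding all $a_i$ passes through all $d_i$. So there is no triangle. A cut that separates the vertices $d_i$ separates $d_i$ from $d_{i+1}$ for at least two indices, and each of them contributes two edges. Any other cut has a side that avoids all $d_i$ and meets some set $\{b_i,a_i,b_{i+k}\}$. These sets are pairwise nonadjacent, and every nonempty subset of one of them is joined to its complement by at least four edges.

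A tour cannot contain two edges that are cyclically consecutive in (\ref{eq:five}). Hence it contains at most two of the five.
\end{proof}

\section{Paths in graphs of indegree and outdegree at most two}

From now on all indegrees and outdegrees in $H$ are at most two. By $m(H)$ we denote the number of edges of $H$, and by $\nu(H)$ the largest number of edges in a collection of vertex-disjoint directed paths of $H$. The \df{surplus} of $H$ is
\[
s(H)=5\nu(H)-2m(H).
\]
It is additive over components. A graph is \df{exceptional} if it is $R$ or is $2$-regular on three or four vertices. It is \df{admissible} if none of its components is exceptional. We have to show that admissible graphs have nonnegative surplus.

\begin{fact}\label{fact:small}
A $2$-regular multigraph on three or four vertices, with at most two edges between any two vertices, has a Hamiltonian cycle.
\end{fact}
\begin{proof}
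The multigraph is a union of two cycle covers. If neither is Hamiltonian, then each consists of two $2$-cycles, and they pair the four vertices differently. Their union is then a $4$-cycle taken in both directions.
\end{proof}

\begin{fact}\label{fact:exc}
An exceptional graph $K$ has surplus $-2$ if it has three vertices and $-1$ otherwise. For each vertex $q$, it contains $\nu(K)+1$ edges that form a cycle through $q$ and at most one path disjoint from that cycle.
\end{fact}
\begin{proof}
For three or four vertices take a Hamiltonian cycle. In $R$ take the triangle $(w_1,u_1,v_1)$ and the path $(v_2,w_2,u_2,w_3,u_3,v_3)$, with the indices shifted as needed. Together with Fact~\ref{fact:R} this also shows that $\nu(R)=7$.
\end{proof}

Let $Q$ be a directed path from $p$ to $q$ with $|Q|$ edges. To \df{contract} $Q$, we delete all edges that meet $Q$ except those entering $p$ from outside $Q$ and those leaving $q$ to outside $Q$, and then identify the vertices of $Q$. This creates no loops and no new parallel edges. Paths of the resulting graph $H/Q$ can be combined with $Q$. So if $k$ edges are lost, those of $Q$ included, then
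\begin{equation}\label{eq:contract}
s(H)\geq s(H/Q)+5|Q|-2k .
\end{equation}

\begin{observation}\label{obs:adm}
Suppose that some edges of an admissible graph are deleted and some paths are contracted, and that each new vertex has indegree or outdegree at most one. Then the resulting graph is admissible.
\end{observation}
Indeed, a $2$-regular component contains no new vertex and no vertex that lost an edge, so it was a component before.

Two distinct edges are \df{rivals} if they have the same tail or the same head. An edge is \df{plain} if it lies on no $2$-cycle. A plain edge is \df{loose} if it is the only edge leaving its tail or the only edge entering its head. Reversing all edges preserves these notions and maps exceptional graphs to exceptional graphs. We refer to this as symmetry.

\begin{lemma}\label{lem:loose}
Let $e$ be a loose edge of an admissible graph $H$. There is an admissible graph $H'$ with fewer edges such that $s(H)\geq s(H')+1$. It arises by contracting $e$ or by deleting edges. Every other loose edge of $H$ that is not a rival of $e$ and lies on no triangle with $e$ is a loose edge of $H'$.
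\end{lemma}
\begin{proof}
By symmetry let $e=(u,v)$ be the only edge leaving $u$. Contracting $e$ loses $e$ and at most one more edge $(y,v)$. A surviving plain edge stays plain unless it lies on a triangle with $e$. So if $H/e$ is admissible, we take $H'=H/e$.

Otherwise $H/e$ has an exceptional component $K$. It cannot contain $y$, which lost an edge, and therefore it contains the new vertex. Let $K^+$ be the subgraph of $H$ formed by $e$ and the edges of $K$. The only other edge of $H$ that can meet $K^+$ is $(y,v)$. Apply Fact~\ref{fact:exc} to the new vertex. In $K^+$ the cycle becomes a path from $v$ to $u$. We obtain vertex-disjoint paths with $\nu(K)+1$ edges, none of which enters $v$.

Let $H'$ be $H$ without the edges of $K^+$. It is admissible, and any vertex-disjoint paths in it can be combined with those just found. Hence $s(H)\geq s(H')+s(K)+3\geq s(H')+1$. No edge of $K$ is loose in $H$, so all loose edges other than $e$ survive and stay loose.
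\end{proof}

For the rest of this section let $H$ be an admissible graph with $s(H)<0$ and with as few edges as possible. We may assume that it is connected. Let $H_1$ be any admissible graph with fewer edges. Then $s(H_1)\geq0$, and repeated use of Lemma~\ref{lem:loose} gives the following.
\begin{itemize}
\item[(L1)] If $H_1$ has a loose edge, then $s(H_1)\geq1$.
\item[(L2)] If it has two loose edges that are not rivals and lie on no common triangle, then $s(H_1)\geq2$.
\item[(L3)] If in addition it has a third loose edge, which is a rival of neither and whose tail has indegree zero, then $s(H_1)\geq3$.
\end{itemize}
Every graph $H_1$ constructed below is admissible by Observation~\ref{obs:adm}. We also note that
\begin{equation}\label{eq:noham}
\mbox{$H$ has no Hamiltonian path if it has at least four vertices.}
\end{equation}
For $h\geq5$ vertices such a path gives $s(H)\geq5(h-1)-4h\geq0$. For four vertices $m(H)\leq7$, and it gives $s(H)\geq1$.

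\begin{claim}\label{cl:rivals}
(a) Every plain edge has a rival at its tail and a rival at its head.
(b) If an edge $(d,c)$ has a plain rival at both ends, then these rivals are $(d,w)$ and $(w,c)$ for a single vertex $w$, and $(c,d)\in H$.
In particular, every plain edge has a rival that is not plain.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:loose} and minimality, $H$ has no loose edge, which is (a). For (b), delete $(d,c)$ to obtain $H_1$ with $s(H)\geq s(H_1)-2$. The two rivals become loose and are not rivals of each other. By (L2) they lie on a common triangle, which must be $(d,w,c)$.
\end{proof}

View each $2$-cycle of $H$ as an undirected edge. These edges form paths and cycles. A cycle would be all of $H$, which is ruled out by (\ref{eq:noham}) and admissibility. We call the maximal paths \df{strings}. The length of a string is its number of $2$-cycles, and is at least one. An inner vertex of a string meets no plain edge. An end has at most one plain edge entering it and at most one leaving it.

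Let $B$ be a string with ends $u$ and $v$. Its \df{side from $u$ to $v$} is the set of plain edges that enter $u$ or leave $v$. Thus $B$ has two sides, with at most two edges each. The side from $u$ to $v$ is \df{closed} if it equals $\{(w,u),(v,w)\}$ for some vertex $w$, which is then called its \df{apex}.

\begin{claim}\label{cl:strings}
No plain edge joins two vertices of one string. Every string has length at most three, and both its sides are nonempty. If the length is three, both sides are closed. If it is two, both sides have two edges. If it is one, then one side is closed and the other is closed or is a single edge.
\end{claim}
\begin{proof}
Let $B$ have length $j$ and ends $u,v$. If $(u,v)$ is a plain edge, then $j\geq2$, and contracting $B$ from $u$ to $v$ loses $2j+1$ edges. By (\ref{eq:contract}) we get $s(H)\geq j-2\geq0$. The same holds for $(v,u)$, so there is no such edge.

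Contracting $B$ from $u$ to $v$ now loses its $2j$ edges and the $k$ edges of the side from $v$ to $u$. The edges of the side from $u$ to $v$ become loose, unless that side is closed. Hence $j<2k$. By (L1) we even have $j+1<2k$ if the side from $u$ to $v$ is nonempty and not closed. We apply this in both directions. It remains to note that for $j=1$ a side with two edges is closed by Claim~\ref{cl:rivals}(b).
\end{proof}

\begin{claim}\label{cl:two}
Both sides of a string of length two are closed.
\end{claim}
\begin{proof}
Let $B$ be such a string, with a side $\{(y,u),(v,z)\}$ where $y\neq z$. Contracting $B$ from $u$ to $v$ gives $s(H)\geq s(H_1)-2$ and makes both edges loose. By (L2),
\begin{equation}\label{eq:zy}
(z,y)\in H.
\end{equation}
An edge $(y,z)$ would have the plain rivals $(y,u)$ and $(v,z)$, contrary to Claim~\ref{cl:rivals}(b). So $(z,y)$ is plain, and by Claim~\ref{cl:rivals} one of its ends lies on a string. By symmetry let $z$ be an end of a string $B'$, which has length $j$ and second end $z'$. By Claim~\ref{cl:strings}, $B'\neq B$ and $y\notin B\cup B'$. Let $k\in\{1,2\}$ be the size of the side of $B'$ that contains $(z,y)$.

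Let $Q$ be the path that runs along $B$ from $u$ to $v$, then to $z$, and along $B'$ to $z'$. Contract $Q$ to a vertex $q$. The lost edges are the $4+2j$ edges of the two strings, the edge $(v,z)$, the other side of $B$, and the side of $B'$ containing $(z,y)$. There is no edge $(z',u)$, because the plain edge entering $u$ comes from $y$. For $H_1=H/Q$ we obtain
\[
s(H)\geq s(H_1)+5(3+j)-2(7+2j+k)=s(H_1)+j+1-2k .
\]
Hence $k=2$ and $j\leq2$.

Suppose that $j=1$. The side of $B'$ containing $(z,y)$ is then closed, so $(y,z')\in H$. The other side contains $(v,z)$, so the only possible plain edge leaving $z'$ is $(z',v)$. Thus $q$ has outdegree zero. Two plain edges leave $y$, so $y$ is on no $2$-cycle. By Claim~\ref{cl:rivals}(a) it is entered by a second plain edge $(y_0,y)$. We have $y_0\notin Q$, since $(y,u)$ is plain and no edge leads from $v$ or $z'$ to $y$. In $H_1$ the edges $(y_0,y)$ and $(y,q)$ are loose, and (L2) gives $s(H)\geq0$.

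Suppose that $j=2$. By (L1) the edge $(y,q)$ is not loose, which means that $(z',y)\in H$. The side $\{(v,z),(z',y)\}$ of $B'$ is not closed, so (\ref{eq:zy}) applied to it gives $(y,v)\in H$. The other side of $B$ is therefore $\{(y,v),(u,t)\}$ for some $t$, and $t\neq y$ because $(y,u)$ is plain. Applying (\ref{eq:zy}) once more gives $(t,y)\in H$, so $t\in\{z,z'\}$. The plain edge entering $z$ comes from $v$, and hence $t=z'$. Now the seven vertices of $B\cup B'\cup\{y\}$ span $14$ edges, so they form all of $H$. The vertex $y$ followed by $Q$ is a Hamiltonian path, contrary to (\ref{eq:noham}).
\end{proof}

At this point every side is closed or is a single edge, and every string has a closed side.

\begin{claim}\label{cl:apex}
No apex lies on a string.
\end{claim}
\begin{proof}
Let $\{(w,u),(v,w)\}$ be a side of $B$, and suppose that $w$ is an end of a string $B'$ with second end $w'$. The edges $(v,w)$ and $(w,u)$ lie in different sides of $B'$. Hence the only further plain edges that can meet $B'$ are $(w',v)$ and $(u,w')$, and at least one of them is present. That edge lies in the second side of $B$, so this side is contained in $\{(w',v),(u,w')\}$. Thus $B\cup B'$ contains all vertices of $H$. Running from $u$ to $v$ and then from $w$ to $w'$ gives a Hamiltonian path, contrary to (\ref{eq:noham}).
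\end{proof}

\begin{claim}\label{cl:closed}
Every side is closed.
\end{claim}
\begin{proof}
Otherwise some string $\{c,d\}$ of length one has a closed side $\{(w,c),(d,w)\}$ and a side with a single edge. By symmetry this edge is $(c,t)$. By Claims~\ref{cl:apex} and~\ref{cl:rivals}(a), $w$ meets two more plain edges $(y,w)$ and $(w,z)$. As $w$ is on no $2$-cycle, we have $y,z\notin\{c,d\}$, $y\neq z$ and $t\neq w$. Both edges have a plain rival at $w$, so their rivals at $y$ and at $z$ are not plain. Hence $y$ and $z$ lie on strings, and $t\neq z$.

Suppose that $(z,y)\notin H$. Contracting $(d,c)$ loses four edges, so $s(H)\geq s(H_1)-3$. The new vertex has indegree zero. The edges $(y,w)$, $(w,z)$ and $(c,t)$ satisfy (L3), and thus $s(H)\geq0$.

Suppose that $(z,y)$ is a plain edge. Then $(w,z)$ and $(z,y)$ lie in different sides of the string of $z$, and one of these sides is closed. By Claim~\ref{cl:apex} its apex is not $y$, so it is $w$. The second end of this string is then $y$ or $d$. The first is excluded by Claim~\ref{cl:strings}, and the second because the string of $d$ is $\{c,d\}$.

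So $y$ and $z$ form a $2$-cycle. Contract the paths $(d,w,c)$ and $(y,z)$. This loses the four edges at $w$ and the two $2$-cycles, so $s(H)\geq s(H_1)+15-16$. The edge $(c,t)$ is loose in $H_1$, and (L1) gives $s(H)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
By Claim~\ref{cl:rivals} every plain edge meets a string, so it belongs to a closed side. By Claim~\ref{cl:rivals}(a), each vertex outside the strings is the apex of exactly two sides. These belong to different strings, as their edges are plain. Hence $H$ is a ring $w_1,B_1,w_2,B_2,\dots,w_r,B_r$ with $r\geq2$, in which the sides of the string $B_i$ have apexes $w_i$ and $w_{i+1}$. It is $2$-regular and has $h\geq3r$ vertices.

Name the ends $u,v$ of $B_i$ so that $H$ contains the cycle $(w_i,u,w_{i+1},v)$. Start at the neighbor of $u$ on $B_i$, run along $B_i$ to $v$, continue through $w_i,u,w_{i+1}$, and then traverse $B_{i+1}$. This path covers $w_i,B_i,w_{i+1},B_{i+1}$. If $r$ is odd, one more path covers $w_r$ and $B_r$. So $\lceil r/2\rceil$ paths cover $H$, and
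\[
s(H)\geq 5(h-\lceil r/2\rceil)-4h=h-5\lceil r/2\rceil .
\]
The right-hand side is negative only for $r=3$ and $h=9$. In that case $H=R$, a contradiction.

For any connected admissible graph, the argument either gives the paths directly or finds one smaller admissible graph from whose paths they are obtained. This is a polynomial-time algorithm.
\end{proof}

\section{Half-integral solutions}

We first extend Theorem~\ref{thm:graph} to multigraphs.

\begin{lemma}\label{lem:multi}
Let $H$ be a multigraph with indegrees and outdegrees at most two. Suppose that it has at most two edges between any two vertices and no $2$-regular component with at most four vertices. Then $s(H)\geq-\rho$, where $\rho$ is the number of components isomorphic to $R$.
\end{lemma}
\begin{proof}
The double edges, that is, the pairs of parallel edges, form vertex-disjoint directed paths and cycles. Such a cycle is a component with at least five vertices and has nonnegative surplus. We set these components aside and contract every maximal path of double edges.

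A path of $k$ double edges loses its $2k$ edges and possibly one edge from its last vertex to its first. The latter can happen only if $k\geq2$. By (\ref{eq:contract}) the contraction contributes $k$ in the first case and $k-2\geq0$ in the second.

The result has no parallel edges, so Theorem~\ref{thm:graph} applies to each component that is not exceptional. Let $K$ be an exceptional component. The second case leaves a vertex of indegree at most one, so it did not occur in $K$. Thus $K$ comes from a $2$-regular component of $H$ with some number $k$ of additional vertices, and its contractions contribute $k$. If $K$ has three or four vertices, then $k\geq5-|V(K)|=-s(K)$. If $K=R$, then $k\geq1=-s(K)$ or the component of $H$ is $R$ itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $H$ contain $2x_e$ copies of each edge $e$ of weight one, so that $m(H)=2w(x)$. By the subtour constraints, at most two edges join any two vertices, and a $2$-regular component contains all of $V$. If $H$ is $2$-regular and $n\leq4$, then Fact~\ref{fact:small} gives a tour of weight $n$. If $H=R$, there is a tour of weight at least $7$ and length at most $11$.

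In all other cases Lemma~\ref{lem:multi} gives paths with at least $\frac45w(x)$ edges, and we complete them to a tour $T$. Since $w(x)\leq n$,
\[
\ell(T)\leq 2n-\tfrac45w(x)\leq\tfrac65\,(2n-w(x))=\tfrac65\,\ell(x).
\]
The factors are tight by Facts~\ref{fact:R} and~\ref{fact:Rk}.
\end{proof}

\section{Arbitrary solutions}

Let $x$ be a subtour solution and let $G_1$ consist of the edges of weight one with $x_e>0$. If $n\leq4$ and $G_1$ contains a tour, there is nothing to prove. So we assume that every cycle of $G_1$ of length at most four misses some vertex. We are going to round $2x$ to a multigraph in which certain small sets are shrunk to \df{blocks}. Then we remove the blocks and apply Lemma~\ref{lem:multi}.

\medskip\noindent{\bf Rounding.}
We maintain a family of disjoint blocks $S\subseteq V$, initially empty, and a vector $y\geq0$ on the edges of $G_1$ that are not inside a block. The vector satisfies three conditions:
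\begin{itemize}
\item at a vertex outside the blocks, the entering edges have total value at most $2$, and so do the leaving edges;
\item at a block, the entering edges have total value at most $1$, and so do the leaving edges;
\item $y_e\leq1$ whenever $x_e\leq\frac12$.
\end{itemize}
They describe a capacitated bipartite $b$-matching polytope, which is integral. Put
\[
W=\sum_e y_e+\sum_{S}(2|S|-1),
\]
where $S$ ranges over the blocks. A \df{candidate} is the vertex set of a cycle of $G_1$ of length three or four that avoids all blocks. We start with $y=2x$ on $G_1$. Then $W=2w(x)$, and $y(E[S])\leq2|S|-2$ for every candidate $S$.

Compute an integral point $y^*$ of the polytope with maximum sum of entries, and move $y$ along the segment towards $y^*$. As soon as a candidate $S$ has $y(E[S])=2|S|-1$, make it a block and discard the edges inside it. This keeps $W$ unchanged, and $y$ lies in the new polytope. Repeat until $y=y^*$ and no candidate attains this value. There are at most $n$ rounds, and at the end $W\geq2w(x)$.

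Let $H$ contain $y_e$ copies of each edge $e$. Then
\begin{equation}\label{eq:sparse}
\mbox{every remaining candidate $S$ spans at most $2|S|-2$ edges of $H$.}
\end{equation}
Every $2$-cycle has an edge with $x_e\leq\frac12$, so at most three edges of $H$ join any two vertices. A pair joined by three edges consists of a double edge $(a,b)$ and the edge $(b,a)$. At most one edge enters the pair, at $a$, and at most one leaves it, from $b$. Such pairs are disjoint. We make them blocks too, which does not change $W$. Property (\ref{eq:sparse}) will always refer to the candidates before this last step. A block of size $k$ is a \df{$k$-block}, and vertices outside the blocks are \df{ordinary}.

\medskip\noindent{\bf Removing the blocks.}
We will \df{fix} some edges of $H$, which means that they are taken out of $H$ and put in the final paths. To \df{dissolve} a block along a fixed edge $e$, we choose a path through all its vertices that forms a directed path together with $e$. In a $2$-block this is the edge $(a,b)$, and the other edge at the block stays in $H$. In a larger block we open its cycle at the end of $e$ and delete the other edge at the block.

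Let $f$ be the number of fixed edges plus $\sum(|S|-1)$ over all blocks, dissolved or not. Let $p$ be the sum of the degrees of the remaining $2$-blocks, and let $q$ be the number of remaining $4$-blocks. We track
\[
\Psi=5f+2m(H)+p/2-q ,
\]
where $m(H)$ does not count edges inside blocks. Since $5(|S|-1)-2(2|S|-1)=|S|-3$, initially $\Psi=2W-\frac12\sum(2-\deg S)$, with the sum taken over the $2$-blocks. The unused degree capacity of all ordinary vertices and blocks together is $4n-2W$. Hence initially
\begin{equation}\label{eq:psi}
\Psi\geq 3W-2n\geq 6w(x)-2n .
\end{equation}
Fixing an edge raises $5f+2m(H)$ by $3$, and deleting one lowers it by $2$.

Each vertex $v$ of $G$ has two \df{ports}, $v_{in}$ and $v_{out}$, to which its entering and leaving edges are attached. A contracted path inherits the in-port of its first vertex and the out-port of its last. A \df{loss} is a decrease of $\Psi$ by at most one. To every loss we will assign its own $3$-block and eight ports of its own.

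\medskip\noindent{\em Phase 1.}
While some edge joins two blocks, fix such an edge, preferring one that meets a $2$-block. Dissolve both blocks along it and contract the resulting path to an ordinary vertex. This vertex has indegree and outdegree at most one. It has no loop, because two $2$-blocks joined in both directions would violate (\ref{eq:sparse}).

The fixed edge contributes $3$ to $\Psi$. A dissolved $3$-block contributes at least $-2$, and any other dissolved block at least $-1$. A further $\frac12$ is lost if a deleted edge meets a third block of size two. By our preference this happens only if one of the dissolved blocks is a $2$-block, and then at most once. So $\Psi$ decreases by at most one, and only if a $3$-block is dissolved. To such a loss we assign that block, its six ports, and two ports of the other block at which no edge remains.

\medskip\noindent{\em Phase 2.}
Now every edge at a block leads to a port of an ordinary vertex. These edges form paths and cycles in which blocks and ports alternate. Choose a direction of traversal for each of them, so that a path with a port at one of its ends finishes at a port. For each block that is followed by a port, fix the edge between them and delete the other edge at this port. Dissolve the block and contract it together with the vertex of the port. If a path finishes at a block, that block is left without edges, and we replace it by any path through its vertices.

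For a block followed by a port, the fixed and the deleted edge contribute at least $3-2=1$. The disappearance of the block changes $p/2-q$ by $-\frac12\deg S$, $0$ or $1$ for sizes $2$, $3$ and $4$, with degrees taken at the start of the phase. The other edge of the block is deleted on account of the preceding block, unless it comes from the first port of a path. In that case a block of size three or four pays $2$ for it.

Thus each such block contributes at least $0$, except that a $3$-block directly after the first port of a path may contribute $-1$. To this loss we assign the block, its six ports and the two ports next to it. If a path begins and finishes at two different blocks, then the first contributes at least $\frac12$ and the last at least $-\frac12$. An isolated block contributes at least $0$.

A loop can arise only if a $2$-block is joined to both ports of the vertex $v$ with which it is contracted. If $v$ is a vertex of $G$, this is a triangle spanning five edges, contrary to (\ref{eq:sparse}). If $v$ was created in Phase~1, then there was no second edge to delete at its port, and the saved $2$ pays for deleting the loop.

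\begin{lemma}\label{lem:final}
The multigraph $H'$ left after Phase 2 satisfies the assumptions of Lemma~\ref{lem:multi}. Each of its $2$-regular components is a component of the initial multigraph $H$ and contains no block.
\end{lemma}
\begin{proof}
A vertex that was created by contraction or that lost an edge has a port with at most one edge. This gives the second statement.

Suppose that $H'$ has a double edge $(a,b)$ and an edge $(b,a)$. Ports inherited from blocks carry at most one edge, so the double edge joins two vertices $a_0,b_0$ of $G$ that were ordinary from the start. They do not form a $2$-block, so $a\neq a_0$ or $b\neq b_0$. Since $(b,a)$ survives, any block contracted with $a_0$ or $b_0$ is a $2$-block. If both received one, then $(b,a)$ joined two blocks after Phase~1, which is impossible. If only one did, then $a_0$, $b_0$ and this block form a cycle of length four spanning seven edges, contrary to (\ref{eq:sparse}).

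So at most two edges join any two vertices of $H'$. A $2$-regular component with at most four vertices would have a Hamiltonian cycle by Fact~\ref{fact:small}, again contrary to (\ref{eq:sparse}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\lambda$ be the number of losses and $\rho$ the number of components of $H'$ isomorphic to $R$. Combine the paths given by Lemma~\ref{lem:multi} with the fixed edges and the paths inside the blocks. We obtain vertex-disjoint paths in $G_1$, and we complete them to a tour $T$. At the end $p=q=0$, so (\ref{eq:psi}) gives
\[
5w(T)\geq 5f+2m(H')-\rho\geq 6w(x)-2n-\lambda-\rho .
\]
Equivalently, $\ell(T)\leq\frac65\ell(x)+\frac15(\lambda+\rho)$.

Each loss has its own $3$-block, and each copy of $R$ contains a triangle and avoids all blocks. Hence $\lambda+\rho\leq\tau$. Each loss also has eight ports of its own, and each copy of $R$ has eighteen ports that are assigned to no loss. There are $2n$ ports, so $\lambda+\rho\leq n/4$.
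\end{proof}

Corollary~\ref{cor} follows from Theorems~\ref{thm:half} and~\ref{thm:gen}, Facts~\ref{fact:R} and~\ref{fact:Rk}, and the inequality $\ell(x)\geq n$.

\end{document}
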